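# Singularity and Uniqueness of Interpolating Curves Minimizing $L^\infty$ Acceleration Through Any Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider curves in $\mathbb R^n$ that visit given points at given times with the least possible $L^\infty$ acceleration. Kaya and Noakes gave a test for singular segments in the case of four points and left five or more points open. For any number of points and any $n$, we give necessary and sufficient conditions for a segment to be singular and for the solution to be unique. The conditions are read off from any one solution. We also extend the four-point test to an explicit sequence of test balls, which decides whether a solution through some consecutive points extends to all of them. This test is sufficient for every $n$, and necessary for $n=1$ when the partial solution is unique. For $n\ge2$ and five or more points, we prove that singularity cannot be decided by polynomial inequalities in the data. Finally, we find for every $m$ the best constant, uniform in the data and their number, by which the optimal acceleration can exceed its largest value over $m+2$ consecutive points.

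**Key words:** Interpolation, splines, optimal control, singular control, uniqueness, sharp constants.

**MSC 2020:** Primary 65D05, 49K15; Secondary 41A15, 41A44.

## 1 Introduction

Let $t_0<\dots<t_N$, with $N\ge2$, and let $p_0,\dots,p_N\in\mathbb R^n$. We study the problem

$$\text{(P1)}\qquad \min\ \|\ddot z\|_\infty\quad\text{subject to}\quad z(t_i)=p_i,\quad i=0,\dots,N,$$

where $z\in W^{2,\infty}(t_0,t_N;\mathbb R^n)$ and $\|\ddot z\|_\infty$ is the essential supremum of the Euclidean length $|\ddot z|$. We denote the optimal value by $\alpha$ and exclude the trivial case $\alpha=0$. The interval $[t_{i-1},t_i]$ is *stage* $i$, and an interval $[t_a,t_b]$ with $a<b$ is a *window*. We put $h_i=t_i-t_{i-1}$ and $\delta_i=(p_i-p_{i-1})/h_i$.

For $n=1$ the problem goes back to Favard [5], whose duality argument was developed by de Boor [3]. Karlin [9] proved that some solution is a perfect spline. Fisher and Jerome [7] showed that all solutions agree on a core interval. Micchelli [11] treated $n\ge1$ and obtained a solution whose acceleration has constant length.

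Kaya and Noakes [10] brought optimal control to bear on (P1). They distinguished *singular* stages, on which the adjoint variable vanishes, from nonsingular ones, and they found closed-form expressions for the latter. For four points they obtained the following test.

**Theorem 1** (Kaya and Noakes [10, Theorem 4]) *Let $N=3$. Let $q$ be the quadratic through $p_0,p_1,p_2$, and let $B_3$ be the closed ball with center $p_2+h_3\dot q(t_2)$ and radius $|\ddot q|h_3^2/2$. If the adjoint variable vanishes on stage 3, then $p_3\in B_3$. If $p_3$ is interior to $B_3$, then the adjoint variable vanishes on stage 3. A symmetric statement holds for stage 1.*

This test is inconclusive on the boundary of $B_3$, and the case $N\ge4$ is posed in [10] as a problem for future work. We are not aware of a later solution. The recent work of Jiang and Luli [8] on minimal $L^\infty$ acceleration concerns scalar monotone data.

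We treat all $N$ and $n$. Theorem 2 identifies the nonsingular stages as those lying in a *chain*, a simple pattern in the acceleration, and it lists all adjoint variables. Theorem 3 finds exactly the stages on which all solutions coincide, and so decides uniqueness. These stages can include arbitrarily many singular ones. Both theorems are applied to one solution, which may be chosen freely.

Theorem 4 extends Theorem 1 in its original form. It starts from a solution on a window and assigns an explicit test ball to every remaining point. For $n\ge2$ this test is in general only sufficient. Theorem 5 shows that, for $n\ge2$ and $N\ge4$, no exact test of this algebraic kind exists. Corollary 1 settles the boundary case of Theorem 1.

When the tests fail, it is natural to ask how far $\alpha$ can be from the values on short windows. For scalar data, Favard showed that $\alpha$ is at most twice the largest three-point value, and that the factor 2 is sharp; see de Boor [2] and Shvartsman [12, Theorem 7.3]. Theorem 6 gives the sharp factor for windows of every length and in every dimension. It is $3/2$ for four points, $8\sqrt2-10$ for five, and $1+\pi^2/m^2+o(m^{-2})$ for $m+2$ points. For $C^2$ interpolation in several variables, by contrast, the analogous factor need not tend to 1, as Fefferman and Klartag [6] showed.

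Section 2 sets up the optimality conditions. Section 3 contains the results and their proofs. Section 4 describes how to obtain a solution to which the tests can be applied, and gives examples.

## 2 Formulation as an Optimal Control Problem

With states $x_1=z$ and $x_2=\dot z$, Problem (P1) becomes

$$\text{(P2)}\qquad \min\ \alpha\quad\text{subject to}\quad \dot x_1=x_2,\quad \dot x_2=\alpha u,\quad |u|\le1,\quad x_1(t_i)=p_i .$$

In the maximum principle of [10], the adjoint variable of $x_2$ is continuous, affine on each stage and zero at $t_0$ and $t_N$. We work with its negative $\lambda$, and write $\lambda_i=\lambda(t_i)$. The control is $\lambda/|\lambda|$ wherever $\lambda\neq0$.

### 2.1 The maximum principle

We need the problem on a window $[t_a,t_b]$, possibly with the velocity prescribed at one or both ends. Let $\Lambda$ be the space of continuous, stagewise affine maps $\lambda:[t_a,t_b]\to\mathbb R^n$ that vanish at each end where the velocity is free. For feasible $z$, integration by parts gives

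$$\int_{t_a}^{t_b}\langle\lambda,\ddot z\rangle\,dt=\langle\lambda_b,\dot z(t_b)\rangle-\langle\lambda_a,\dot z(t_a)\rangle-\sum_{i=a+1}^b\langle\lambda_i-\lambda_{i-1},\delta_i\rangle=:L(\lambda).\tag{1}$$

The functional $L$ depends only on the data. With both ends free, $L(\lambda)=\sum_{a<i<b}\langle\lambda_i,\delta_{i+1}-\delta_i\rangle$. We also have

$$\|\lambda\|_1=\sum_i h_i\,\Phi(\lambda_{i-1},\lambda_i),\qquad \Phi(x,y):=\int_0^1|(1-s)x+sy|\,ds .$$

Suppose that $\Lambda\ne\{0\}$, and let $M=\max\{L(\lambda):\lambda\in\Lambda,\ \|\lambda\|_1=1\}$. A *multiplier* is a nonzero $\lambda\in\Lambda$ with $L(\lambda)=M\|\lambda\|_1$. The following duality is classical (see [5, 3, 11]).

**Lemma 1** *A solution exists, and the optimal value is $M$. Let $z$ be feasible, $\beta=\|\ddot z\|_\infty$, and $0\neq\lambda\in\Lambda$. Then $z$ is a solution and $\lambda$ is a multiplier if, and only if,*

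$$\ddot z=\beta\lambda/|\lambda|\quad\text{a.e. on }\{\lambda\ne0\}.\tag{2}$$

*Proof.* By (1), $L(\lambda)\le\beta\|\lambda\|_1$, with equality exactly when (2) holds. Hence $M\le\beta$.

By the Hahn–Banach theorem there is an $f$ with $\|f\|_\infty=M$ and $\int\langle\lambda,f\rangle=L(\lambda)$ on $\Lambda$. Choose $w$ with $\ddot w=f-\ddot z$, so that $\ddot w$ annihilates $\Lambda$. Integrating by parts as in (1), we see that all chord slopes of $w$ are equal, and that they equal $\dot w$ at each end where the velocity is prescribed. After we subtract an affine function from $w$, the curve $z+w$ is feasible and has acceleration $f$. So $M$ is the optimal value and is attained.

Finally, (2) is equivalent to equality throughout $L(\lambda)\le M\|\lambda\|_1\le\beta\|\lambda\|_1$. $\square$

Thus the multipliers of (P1) are the adjoint variables of [10], up to sign and scale, and they are the same for all solutions. They need not be unique up to scale. We call a stage *singular* if every multiplier vanishes identically on it, and *nonsingular* otherwise.

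### 2.2 Tight stages

Let $\gamma_i(v,v')$ be the optimal value on stage $i$ with prescribed end velocities $v$ and $v'$. By Lemma 1 it is a continuous function.

Let $z$ be feasible for (P1), with $\beta=\|\ddot z\|_\infty$ and $v_i=\dot z(t_i)$. Stage $i$ is *tight* if $\ddot z=\beta\ell/|\ell|$ a.e. on it, for some affine $\ell\not\equiv0$. We call such an $\ell$ a *generator*. By Lemma 1, the stage is tight exactly when $\gamma_i(v_{i-1},v_i)=\beta$, and its generators are then the multipliers of the one-stage problem.

A tight stage is *parabolic* if $\ddot z$ is constant on it, and *turning* otherwise. The turning stages are the bang–bang stages with one switch and the nonquadratic stages of [10, Theorem 3].

**Fact 1** *On a parabolic stage, the generators are the nonzero affine maps whose end values are nonnegative multiples of $\ddot z$. On a turning stage, the generator is nonzero at both ends and is unique up to a positive factor.*

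*Proof.* The first claim is clear. A generator that vanishes at an end has constant direction, so this cannot happen on a turning stage. There, the end values of any two generators therefore differ by positive factors $x$ and $y$. If the end values are linearly independent, comparing directions at the midpoint gives $x=y$. Otherwise they point in opposite directions, and the common zero of the two generators gives $x=y$. $\square$

An interior node is *smooth* if both adjacent stages are tight and the one-sided limits of $\ddot z$ agree there. Across a smooth node, a generator that is nonzero at the node can be continued by a generator of the next stage.

## 3 Results

### 3.1 Singular and nonsingular stages

A *chain* of $z$ is a window of at least two stages such that

(i) its first and last stages are parabolic,

(ii) its other stages, if any, are turning, and

(iii) its interior nodes are smooth.

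A chain is recovered from any of its interior nodes by moving to the nearest parabolic stage on each side. Hence distinct chains have no interior node in common.

**Theorem 2** *For all $N\ge2$ and $n\ge1$, the following statements hold.*

*(a) A feasible curve solves (P1) if, and only if, it has a chain.*

*(b) All solutions have the same chains and coincide on them.*

*(c) Each chain $C$ carries a multiplier $\lambda^C$ whose nonzero nodal values are exactly those at the interior nodes of $C$. The multipliers are precisely the nonzero sums $\sum_C\theta_C\lambda^C$ with $\theta_C\ge0$.*

*(d) A stage is singular if, and only if, it lies in no chain.*

*Proof.* Let $C=[t_a,t_b]$ be a chain of a feasible curve $z$. On the first stage of $C$, take a generator vanishing at $t_a$. Continue it by generators across the smooth nodes; by Fact 1 it remains nonzero at the ends of the turning stages. On the last stage, continue it by the generator that vanishes at $t_b$. Extend it by zero outside $C$. The resulting map $\lambda^C$ satisfies (2), so $z$ is a solution and $\lambda^C$ is a multiplier.

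Applying (2) with $\lambda^C$ to any other solution shows that it has the same acceleration as $z$ on $C$. It also has the same nodal values, so it equals $z$ on $C$. This proves (b). Nonzero nonnegative combinations of the $\lambda^C$ satisfy (2), so they are multipliers.

Conversely, let $z$ be a solution and $\lambda$ a multiplier, with $\lambda_i\ne0$. By (2), $\lambda$ is a generator on both stages adjacent to $t_i$, and $t_i$ is smooth. If stage $i+1$ is turning, then $\lambda_{i+1}\neq0$ by Fact 1, and the argument repeats. Since $\lambda_N=0$, we eventually reach a parabolic stage. The same holds to the left. So $t_i$ is an interior node of a chain $C$, which completes (a).

By Fact 1, $\lambda$ is a fixed positive multiple of $\lambda^C$ at all interior nodes of $C$. Since this accounts for every node at which $\lambda\ne0$, we obtain (c). Part (d) follows. $\square$

### 3.2 Uniqueness

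Fix a solution $z$. A *run* is a window consisting of turning stages whose interior nodes are all smooth. An end of a run is *capped* if it is smooth and the adjacent stage outside the run is parabolic. Let $P$ be the smallest set of nodes with the following properties.

(R1) $P$ contains all nodes of every chain.

(R2) If $P$ contains one node of a parabolic stage, then it contains both.

(R3) If each end of a run is capped or belongs to $P$, then $P$ contains all nodes of the run.

A stage is *locked* if it is tight and both of its nodes belong to $P$.

**Theorem 3** *For all $N\ge2$ and $n\ge1$, the following statements hold.*

*(a) All solutions coincide on the locked stages, and have the same velocities at the nodes of $P$.*

*(b) There is a solution whose $L^\infty$ acceleration is less than $\alpha$ on every unlocked stage.*

*(c) On each unlocked stage some two solutions differ, and at each node outside $P$ some two solutions have different velocities.*

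*In particular, $P$ and the locked stages do not depend on the choice of $z$, and the solution is unique if, and only if, every stage is locked.*

*Proof.* For vectors $w_0,\dots,w_N$ and an affine map $\ell$ on stage $i$, put

$$D_i(\ell)=\langle\ell(t_i),w_i\rangle-\langle\ell(t_{i-1}),w_{i-1}\rangle .$$

(a) Let $\tilde z$ be any solution, and let $w_i$ be the difference between the velocities of $\tilde z$ and $z$ at $t_i$. If $\ell$ is a generator of a tight stage $i$, then (1) gives

$$D_i(\ell)=\int_{t_{i-1}}^{t_i}\langle\ell,\ddot{\tilde z}\rangle\,dt-\alpha\int_{t_{i-1}}^{t_i}|\ell|\,dt\le0 .\tag{3}$$

Equality forces $\tilde z=z$ on the stage. On a parabolic stage with $\ddot z=\alpha e$, we may take $\ell$ to vanish at either end. This yields

$$\langle e,w_{i-1}\rangle\ge0\ge\langle e,w_i\rangle,\tag{4}$$

and equality on either side forces $\tilde z=z$ on the stage.

We claim that the set of nodes with $w_i=0$ satisfies (R1)–(R3). Property (R1) follows from Theorem 2(b), and (R2) follows from (4). For (R3), let $[t_a,t_b]$ be a run. Choose a continuous $\ell$ that is a generator on each of its stages, and put

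$$\mu_i=\langle\ell(t_i),w_i\rangle .$$

By (3), $\mu_a\ge\dots\ge\mu_b$. If the left end is capped or $w_a=0$, then $\mu_a\le0$, by (4) in the first case. The corresponding condition on the right gives $\mu_b\ge0$. So equality holds in (3) throughout the run, and $\tilde z=z$ there.

This proves the claim, and hence $w_i=0$ on $P$. On a locked stage $D_i(\ell)=0$, so $\tilde z=z$.

(b) We construct vectors $w_i$, equal to zero on $P$, such that

$$D_i(\ell)<0\quad\text{for every generator }\ell\text{ of every tight unlocked stage }i.\tag{5}$$

Call a node *loose* if it is neither smooth nor in $P$. At a loose node $t_i$, let $e^+$ and $e^-$ be the right and left limits of $\ddot z/\alpha$. Replace a limit by $0$ if the stage on that side is absent or not tight. Set $w_i=e^+-e^-$. Since the node is not smooth, $\langle e^+,w_i\rangle>0$ whenever $e^+\ne0$, and $\langle e^-,w_i\rangle<0$ whenever $e^-\neq0$.

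It remains to define $w_i$ at the smooth nodes outside $P$. Divide the turning stages into runs that are maximal among those with no interior node in $P$. By (R1), a smooth node outside $P$ is adjacent to a turning stage, so it belongs to exactly one of these runs. By maximality, each end of such a run is loose, capped or in $P$.

If neither end is loose, then (R3) shows that the run is a single locked stage. Otherwise, define $\ell$ and $\mu_i$ on the run $[t_a,t_b]$ as in (a). A loose left end has $\mu_a>0$, a loose right end has $\mu_b<0$, and an end in $P$ has $\mu_i=0$. If the right end is capped and not in $P$, then the left end is loose, and we prescribe $\mu_b=\mu_a/2>0$. If the left end is capped and not in $P$, we prescribe $\mu_a=\mu_b/2<0$.

In every case $\mu_a>\mu_b$, so we can prescribe strictly decreasing values $\mu_i$ along the run. We realize the prescribed values by taking $w_i=\mu_i\ell(t_i)/|\ell(t_i)|^2$. This gives (5) on the turning stages.

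By (R2), an unlocked parabolic stage has both nodes outside $P$. Each of them is loose or is a capped end treated above. Our choices make both inequalities in (4) strict, and Fact 1 then gives (5).

Now Lemma 1 for stage $i$ gives

$$\gamma_i(v_{i-1}+\varepsilon w_{i-1},\,v_i+\varepsilon w_i)=\max_{\|\ell\|_1=1}\,[L(\ell)+\varepsilon D_i(\ell)],$$

where $L$ corresponds to the velocities $v_{i-1},v_i$. On a tight unlocked stage, the maximizers for $\varepsilon=0$ are the normalized generators. By (5) and compactness, $D_i<0$ on a neighborhood of this set, while $L\le\alpha-c$ outside that neighborhood for some $c>0$. So the maximum is less than $\alpha$ for small $\varepsilon>0$. On stages that are not tight, the same conclusion follows by continuity. The data of the locked stages are unchanged. Concatenating the one-stage solutions for the velocities $v_i+\varepsilon w_i$ proves (b).

(c) To the solution in (b) we may add any sufficiently small smooth function that vanishes at the nodes and is supported in the unlocked stages. Every stage adjacent to a node outside $P$ is unlocked, so both claims follow. $\square$

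### 3.3 Singularity test balls for any number of points

For a control $u$ on $[0,1]$ with $|u|\le1$, put

$$X(u)=2\int_0^1(1-s)u(s)\,ds,\qquad Y(u)=2\int_0^1s\,u(s)\,ds .$$

If $\ddot z(t_{i-1}+sh_i)=\beta u(s)$ and $\kappa_i=\beta h_i/2$, then the interpolation conditions on stage $i$ read

$$\delta_i-v_{i-1}=\kappa_iX(u),\qquad v_i-\delta_i=\kappa_iY(u).\tag{6}$$

We use the increasing function

$$g(x)=2\sqrt{2+2x}-2-x,\qquad -1\le x\le1 .$$

The next fact is the standard bang–bang description of the scalar double integrator.

**Fact 2** *Among scalar controls with $X(u)=x\in[-1,1]$, the largest value of $Y(u)$ is $g(x)$ and the smallest is $-g(-x)$.*

*Proof.* For $\theta\in[0,1]$, the control $\operatorname{sign}(s-\theta)$ has $X=2(1-\theta)^2-1$ and $Y=1-2\theta^2=g(X)$. It maximizes $(1-\theta)Y-\theta X=2\int(s-\theta)u$. This proves the first claim for $x>-1$, while $x=-1$ forces $u=-1$. For the second claim, replace $u$ by $-u$. $\square$

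Let $q$ solve the problem on a window $[t_a,t_b]$, with $b-a\ge2$, free end velocities and value $\beta>0$. Put $c_b=\dot q(t_b)$ and $r_b=0$. For $i=b+1,\dots,N$ in turn, define the *test ball*

$$B_i=\{p:\ |p-p_{i-1}-h_ic_{i-1}|\le h_ir_{i-1}+\beta h_i^2/2\}.$$

We say that $p_i$ *passes* if $p_i\in B_i$, and *passes strictly* if it is interior to $B_i$. Write $\delta_i-c_{i-1}=\kappa_i\xi e$, with $\xi\ge0$ and $|e|=1$, and let $\eta=r_{i-1}/\kappa_i$. Then $p_i$ passes exactly when $\xi\le1+\eta$. In that case we continue with

$$x_+=\min\{1,\xi+\eta\},\quad x_-=\max\{-1,\xi-\eta\},\quad y_+=g(x_+),\quad y_-=-g(-x_-),$$

$$c_i=\delta_i+\tfrac12\kappa_i(y_++y_-)\,e,\qquad r_i=\tfrac12\kappa_i(y_+-y_-).\tag{7}$$

If $\xi=0$, then $y_++y_-=0$, so the choice of $e$ does not matter. Test balls for $p_{a-1},\dots,p_0$ are defined by reversing time. For $N=3$ and $[t_a,t_b]=[t_0,t_2]$, we recover the ball of Theorem 1.

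**Lemma 2** *Suppose that $p_{b+1},\dots,p_i$ pass. Then each $v$ with $|v-c_i|\le r_i$ is the final velocity of an interpolating curve on $[t_b,t_i]$ with initial velocity $c_b$ and $L^\infty$ acceleration at most $\beta$. If $n=1$, there are no other such final velocities.*

*Proof.* We use induction on $i$, the case $i=b$ being trivial. Write $v=c_i+r_i\nu$ with $|\nu|\le1$. By Fact 2, there are scalar controls $u_\pm$ with $X(u_\pm)=x_\pm$ and $Y(u_\pm)=y_\pm$. Define

$$u=\tfrac12(u_++u_-)\,e+\tfrac12(u_+-u_-)\,\nu .$$

Then $|u|\le\max\{|u_+|,|u_-|\}\le1$ and $\delta_i+\kappa_iY(u)=v$. Moreover, since $\xi-\eta\le x_-\le x_+\le\xi+\eta$,

$$|X(u)-\xi e|\le\left|\tfrac12(x_++x_-)-\xi\right|+\tfrac12(x_+-x_-)=\max_\pm|x_\pm-\xi|\le\eta .$$

So the velocity $v_{i-1}=\delta_i-\kappa_iX(u)$ required by (6) is within $r_{i-1}$ of $c_{i-1}$, and the induction hypothesis applies.

If $n=1$, then by induction and (6) the control $u$ of any such curve on stage $i$ has $eX(u)\in[x_-,x_+]$. Fact 2 and the monotonicity of $g$ give $eY(u)\in[y_-,y_+]$. $\square$

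**Theorem 4** *Let $q$ and $\beta$ be as above, with $N$ and $n$ arbitrary.*

*(a) If all points outside the window pass, then $\alpha=\beta$ and $q$ extends to a solution of (P1).*

*(b) If they all pass strictly, then all stages outside the window are singular and unlocked.*

*(c) Suppose that $q$ is the only solution on its window. Suppose also that $n=1$, or that at most one point lies beyond each end of the window. Then the converses of (a) and (b) hold.*

*Proof.* (a) Lemma 2, applied on each side, extends $q$ with acceleration at most $\beta$. Clearly $\alpha\ge\beta$.

(b) With the starting velocities held fixed, the recursion (7) depends continuously on the parameter $\beta$. So all points still pass when $\beta$ is replaced in the recursion by a slightly smaller number. By Lemma 2, $q$ extends to a solution for which no stage outside the window is tight. Theorems 2 and 3 now apply.

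(c) Let $\alpha=\beta$. Then every solution $z$ equals $q$ on the window. Suppose that $p_{b+1},\dots,p_{i-1}$ pass. Then $|\dot z(t_{i-1})-c_{i-1}|\le r_{i-1}$; this is trivial for $i=b+1$, and follows from Lemma 2 for $n=1$. By (6),

$$\xi\le\eta+|X(u)|\le\eta+1,$$

so $p_i$ passes. The left side is symmetric.

If all stages outside the window are unlocked, then the window contains a chain, so $\alpha=\beta$. For the solution of Theorem 3(b) we have $|X(u)|<1$ outside the window, so all points pass strictly. $\square$

**Remark 1** If the window is itself a chain of $q$, then $q$ is unique by Theorem 2. Hence, for $n=1$, the chains of (P1) are exactly the windows that are chains of their own solutions and for which all other points pass.

**Corollary 1** *In the setting of Theorem 1, suppose that $\ddot q\ne0$. Then stage 3 is singular if, and only if, $p_3\in B_3\setminus\{q(t_3)\}$. The solution is unique if $p_3$ lies on the boundary of $B_3$, and is not unique if $p_3$ is interior to $B_3$.*

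*Proof.* If $p_3\notin B_3$, then $\alpha>|\ddot q|$ by Theorem 4(c), so no multiplier is supported in $[t_0,t_2]$. If $p_3\in B_3$, continuing $q$ by a quadratic on stage 3 gives a solution. Stage 3 then lies in a chain exactly when $t_2$ is smooth, that is, when $p_3=q(t_3)$. On the boundary of $B_3$, stage 3 is parabolic, and so it is locked by (R2). In the interior, Theorem 4(b) applies. $\square$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Any test that uses a bounded number of arithmetic operations, square roots and comparisons defines such a set. This includes Corollary 1 and the ball test for a quadratic $q$.

**Theorem 5** *Let $n\ge2$ and $N\ge4$, and fix the nodes. The set $S$ of data $(p_0,\dots,p_N)$ for which $\alpha>0$ and stages $3,\dots,N$ are all singular is not semialgebraic.*

*Proof.* We use the following standard facts [1, Chapter 2]. Closures, sections and projections of semialgebraic sets are semialgebraic. So is the support function of a compact semialgebraic set. A semialgebraic function that tends to $+\infty$ as $\tau\to\infty$ grows at least like a positive power of $\tau$.

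Let $q$ be the quadratic through $p_0,p_1,p_2$, let $\beta=|\ddot q|$, and let $S'$ be the set of data with $\alpha=\beta>0$. For data in $S$ the multipliers are supported in $[t_0,t_2]$, so $S\subset S'$. Given data in $S'$, take a solution and multiply its acceleration on $[t_2,t_N]$ by $1-\varepsilon$. The new curve has the chain $[t_0,t_2]$ and no other tight stage, so its nodal values lie in $S$. Since $\alpha$ and $\beta$ are continuous in the data, $S'=\overline S\cap\{\beta>0\}$.

Suppose that $S$ is semialgebraic. Then so is $S'$. Fix $p_0,p_1,p_2$ with $\beta>0$, and project the corresponding section of $S'$ onto $(p_3,p_4)$. A curve can always be continued beyond $t_4$ as a straight line. So, by (6), the projection is described by

$$\frac{\delta_3-\dot q(t_2)}{\kappa_3}=X(u),\qquad \frac{\delta_4-\delta_3}{\kappa_3}=Y(u)+\frac{\kappa_4}{\kappa_3}X(\tilde u),$$

where $u$ and $\tilde u$ range over all controls. The left-hand sides are affine coordinates for $(p_3,p_4)$. In these coordinates, the support function of the projection is

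$$(x,y)\mapsto2\Phi(x,y)+(\kappa_4/\kappa_3)|y| .$$

Thus $\Phi$ is semialgebraic. But for orthonormal $e,e'$ and $\tau>0$,

$$2\Phi(e,e+\tau e')=\sqrt{1+\tau^2}+\tau^{-1}\operatorname{arsinh}\tau .$$

This would make $\operatorname{arsinh}$ semialgebraic, contradicting its logarithmic growth. $\square$

### 3.4 Sharp bounds from consecutive points

For $1\le m\le N-1$, let $\alpha_m$ be the largest optimal value over the windows with $m+2$ points. Define

$$H_m=\max\Big\{\sum_{j=1}^{m-1}\frac{2\sigma_j\sigma_{j+1}}{\sigma_j+\sigma_{j+1}}:\ \sigma_j\ge0,\ \sum_{j=1}^m\sigma_j=1\Big\},\qquad C_m=2-H_m,\tag{8}$$

with the convention $0/0=0$. Note that $H_m\le1$. The sum in (8) is concave and is unchanged when the order of the $\sigma_j$ is reversed. So there is a maximizer with $\sigma_j=\sigma_{m+1-j}$. We fix one, and put $\sigma_j=0$ for $j\notin\{1,\dots,m\}$.

**Lemma 3** *For all $x,y\in\mathbb R^n$,*

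$$\sum_{j\in\mathbb Z}\Phi(\sigma_jx,\sigma_{j+1}y)\le C_m\Phi(x,y).$$

*Proof.* The length $|x|$ is a constant multiple of the average of $|\langle x,e\rangle|$ over unit vectors $e$. So it suffices to treat $n=1$. For real $x,y\ge0$, direct integration gives

$$\Phi(x,y)=\frac{x+y}2,\qquad \Phi(x,-y)=\frac{x+y}2-\frac{xy}{x+y}.\tag{9}$$

If the two arguments have the same sign, or one is zero, then the sum in the lemma equals $\Phi(x,y)$. Otherwise we may assume that the arguments are $s$ and $-(1-s)$, with $0<s<1$. Put $\rho=s(1-s)\le1/4$. By (9), the sum is $\frac12-\rho\,G(s)$, where

$$G(s)=\sum_j\frac{\sigma_j\sigma_{j+1}}{s\sigma_j+(1-s)\sigma_{j+1}} .$$

The function $G$ is convex, and $G(s)=G(1-s)$ by the symmetry of $\sigma$. Hence $G(s)\ge G(1/2)=H_m$. The result follows from

$$C_m\left(\tfrac12-\rho\right)-\left(\tfrac12-\rho H_m\right)=\tfrac12(1-H_m)(1-4\rho)\ge0.\qquad\square$$

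**Theorem 6**

*(a) For all $n$, all $N\ge m+1$, and all nodes and data,*

$$\alpha_m\le\alpha\le C_m\alpha_m .$$

*(b) For each $m$ and $n$, no smaller constant is valid for all $N$. This remains true if $\alpha_m$ is replaced by the maximum over all subsets of $m+2$ points.*

*(c) $C_1=2$, $C_2=3/2$, $C_3=8\sqrt2-10$ and $C_4=39/32$. Moreover, $C_m\le1+\pi^2/(m+1)^2$ and $m^2(C_m-1)\to\pi^2$.*

*Proof.* (a) The first inequality is clear. For the second, we localize a multiplier $\lambda$ with a sliding partition of unity, in the manner of the IMS localization formula [4].

For $k\in\mathbb Z$, let $\lambda^{(k)}\in\Lambda$ have nodal values $\sigma_{i-k}\lambda_i$. Then $\sum_k\lambda^{(k)}=\lambda$. Each $\lambda^{(k)}$ is supported in a window with $m+2$ points and vanishes at its ends. So $L(\lambda^{(k)})\le\alpha_m\|\lambda^{(k)}\|_1$ by Lemma 1. Using Lemma 3 on each stage, we get

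$$\alpha\|\lambda\|_1=\sum_kL(\lambda^{(k)})\le\alpha_m\sum_{i=1}^Nh_i\sum_k\Phi(\sigma_{i-1-k}\lambda_{i-1},\sigma_{i-k}\lambda_i)\le C_m\alpha_m\|\lambda\|_1 .$$

(b) Take $t_i=i$ and $p_i=(-1)^ie$, with $|e|=1$. The choice $\lambda_i=(-1)^{i+1}e$ at the interior nodes has $L(\lambda)=4(N-1)$ and $\|\lambda\|_1=N/2$. Thus $\alpha\ge8(N-1)/N$.

Now take any $m+2$ of these points. They lie on a line, so for an upper bound we may solve the scalar problem. Its stages have length at least 1, and its chord slopes have modulus at most 2. Let $\lambda$ belong to its space $\Lambda$, with nodal values $\lambda_0=0,\lambda_1,\dots,\lambda_m,\lambda_{m+1}=0$. Then $L(\lambda)\le4\sum_j|\lambda_j|$, while (8) and (9) give

$$\|\lambda\|_1\ge\sum_{j=0}^m\Phi(|\lambda_j|,-|\lambda_{j+1}|)\ge\left(1-\tfrac12H_m\right)\sum_j|\lambda_j|=\tfrac12C_m\sum_j|\lambda_j| .$$

So every such subset has value at most $8/C_m$. The ratio of $\alpha$ to the largest subset value is therefore at least $C_m(1-1/N)$. Let $N\to\infty$.

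(c) Clearly $H_1=0$ and $H_2=1/2$. For $m=3$, the weights $(x,1-2x,x)$ give the sum $4x(1-2x)/(1-x)$, whose maximum is $12-8\sqrt2$. For $m=4$, the weights $(x,\frac12-x,\frac12-x,x)$ give $(\frac12-x)(8x+1)$, whose maximum is $25/32$.

For any admissible weights $\sigma$, with $\sigma_0=\sigma_{m+1}=0$, we have

$$C_m-1\le\sum_{j=0}^m\frac{(\sigma_j-\sigma_{j+1})^2}{2(\sigma_j+\sigma_{j+1})}\le\sum_{j=0}^m\left(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}}\right)^2 .$$

When $\sqrt{\sigma_j}$ is proportional to $\sin\frac{j\pi}{m+1}$, the last sum equals $4\sin^2\frac{\pi}{2(m+1)}\le\pi^2/(m+1)^2$.

For the lower bound, note that

$$\frac{2xy}{x+y}\le\tfrac12\left[(1+\varphi)^2x+(1-\varphi)^2y\right]$$

for $x,y\ge0$ and real $\varphi$. Apply this to $(\sigma_j,\sigma_{j+1})$ with $\varphi=\varphi_j$, for $j=0,\dots,m$, to obtain

$$H_m\le\max_{1\le j\le m}\left[1-(\varphi_{j-1}-\varphi_j)+\tfrac12(\varphi_{j-1}^2+\varphi_j^2)\right].$$

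Choose $d=m^{2/3}$, $\omega=\pi/(m+2d)$ and $\varphi_j=\tan\omega\,\cot((j+d)\omega)$. Then

$$\varphi_{j-1}-\varphi_j=\tan^2\omega+\varphi_{j-1}\varphi_j,\qquad |\varphi_j|\le\frac{\tan\omega}{\tan d\omega}\le\frac1d .$$

Each bracket therefore equals $1-\tan^2\omega+\frac12(\varphi_{j-1}-\varphi_j)^2$, which is $1-\tan^2\omega+O(m^{-8/3})$ uniformly in $j$. Hence $C_m-1\ge(1-o(1))\pi^2/m^2$. $\square$

## 4 Implementation and Examples

Theorems 2 and 3 require one solution. It can be found by the following vector form of Favard's procedure [5, 3], which makes no assumption of nonsingularity.

**Algorithm 1**

**Step 0** Mark all stages as unresolved.

**Step 1** Take a maximal window of unresolved stages. At each end that adjoins a resolved stage, prescribe the velocity already found. If $L\equiv0$, fill the window with the straight line and go to Step 3. Otherwise, solve the finite-dimensional convex problem

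$$\min\sum_ih_i\Phi(\lambda_{i-1},\lambda_i)\quad\text{subject to}\quad\lambda\in\Lambda,\quad L(\lambda)=1,$$

and denote its value by $1/\beta$.

**Step 2** On each stage where $\lambda\not\equiv0$, integrate $\ddot z=\beta\lambda/|\lambda|$ twice and match the two end points.

**Step 3** Mark the stages just filled as resolved. If any stage remains, go to Step 1. Otherwise, read off the chains and the set $P$.

By Lemma 1, the pieces found in Step 2 belong to every solution of the current subproblem. So the pieces join with continuous velocity, and the subproblems that remain in that window have values at most $\beta$. The algorithm therefore solves (P1) in at most $N$ passes. The integrals in Step 2 are piecewise quadratic or are the elementary functions of [10, Theorem 3]. The following examples are exact, and all have $t_i=i$.

**Example 1** Let $p_0=(-1,0)$, $p_1=(0,2)$, $p_2=(1,2)$, $p_3=(2.28,1)$ and $p_4=(4,0)$. The quadratic through the first three points has $\beta=2$ and $c_2=(1,-1)$. The ball $B_3$ has center $(2,1)$ and radius $1$, so $p_3$ passes strictly, with $\xi=0.28$.

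Then $y_+=0.92$ and $y_-=-0.68$, which give $c_3=(1.4,-1)$ and $r_3=0.8$. The ball $B_4$ has center $(3.68,0)$ and radius $1.8$, so $p_4$ also passes strictly. By Theorem 4, $\alpha=2$, stages 3 and 4 are singular, and there are infinitely many solutions.

**Example 2** Let $n=1$, $p_0=2$ and $p_1=\dots=p_N=0$. Put $z=(t-1)(t-2)$ on $[0,2]$, and $z=(-1)^i(t-i+1)(t-i)$ on stage $i\ge3$. All stages are parabolic, and $t_1$ is the only smooth node. So $z$ is a solution, its only chain is $[0,2]$, and $N-2$ stages are singular. Nevertheless, (R2) locks every stage, and the solution is unique.

**Example 3** Let $n=1$ and $N=4$. Take the data from a curve whose acceleration is $1$ on $(0,2)$, $-1$ on $(2,\frac52)$, $1$ on $(\frac52,3)$, and a constant $\varsigma=\pm1$ on $(3,4)$. For either sign, this curve is a solution and its only chain is $[0,2]$.

If $\varsigma=1$, the run $[2,3]$ has one end in $P$ and the other capped. Rules (R3) and (R2) show that the solution is unique. If $\varsigma=-1$, the node $t_3$ is not smooth, and stages 3 and 4 are unlocked. Thus two perfect splines with the same multipliers can differ as to uniqueness.

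## 5 Discussion and Conclusion

For any number of points in $\mathbb R^n$, the singular stages are those outside the chains, and the stages shared by all solutions are the locked ones. Both are determined by a finite inspection of one solution. This answers the question raised in [10], and Theorem 6 gives the exact worst-case error of estimating $\alpha$ from short windows.

Two limitations remain. First, the explicit ball test is in general only sufficient for $n\ge2$, and Theorem 5 shows that no algebraic refinement of it can be exact. Second, the criteria of Theorems 2 and 3 involve equalities, and we have not studied their behavior under rounding errors. Our proofs rely on the multipliers being affine on each stage, so the corresponding questions for higher derivatives are not settled here.
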